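# Honest-Majority Private Aggregation via Low-Rank Matrices and Constant-Rate Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much each of $n$ clients must upload so that a few servers can release the sum of their $D$-dimensional unit vectors with differential privacy. PREAMBLE (Asi, Feldman, Keller, Rothblum and Talwar) approaches the per-coordinate variance $\sigma^2$ of the Gaussian mechanism. It uses two servers, a pseudorandom generator, and on the order of $n/\sigma^2$ field elements per client.

We show that additional servers remove both the computational assumption and the cost of the field. Fix a number $t$ of colluding semi-honest servers, and let $n/\sigma^2\le D$. With $2t+1$ servers, $O(n/\sigma^2)+\tilde O(\sqrt D)$ field elements suffice. With $3t+1$ servers, that many *bits* suffice. Servers process each report without interacting, and the error is within any fixed factor $1+\eta$ of a standard calibration of the Gaussian mechanism. When its first term dominates, the second bound matches the known lower bound for non-private aggregation up to a constant factor.

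There are two ingredients. First, a secret random matrix of constant rank nearly recovers the privacy of the Gaussian mechanism, in any dimension. Second, a long bit vector can be additively shared over a large prime field, with perfect privacy and negligible error, using $O(1)$ bits per coordinate if and only if a majority of the servers is honest.

## 1 Introduction

In systems such as Prio [CB17], a client splits its vector into shares and sends one to each server. A server adds up the shares it receives, and only a noisy total is opened. The servers need not compute jointly on individual reports, which keeps the design cheap to operate. The client, however, uploads $D$ field elements, even when a much coarser description of its vector would do.

Asi et al. [AFKRT25] reduce this cost with PREAMBLE. A client samples a few blocks of coordinates and hides their positions with a distributed point function (DPF). Because the positions stay secret, the privacy noise barely grows. The upload consists of on the order of $n/\sigma^2$ field elements, together with the DPF keys.

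Without any privacy requirement, error $\sigma^2$ per coordinate already needs $\Omega(n/\sigma^2)$ bits per client [BGMNW16, CSOK23]. PREAMBLE exceeds this by at least the length of a field element, and it relies on a pseudorandom generator (PRG). We show that the lower bound can be reached unconditionally, at the price of more servers. Throughout, $t$ is fixed and all parties follow the protocol. Our contributions are as follows.

- **Low rank can replace block sparsity.** We give an unbiased rank-$k$ estimate of any matrix of Frobenius norm at most 1. With Gaussian noise of variance $\sigma^2>2\alpha/k$, its Rényi divergence of integer order $\alpha$ from pure noise is at most $\alpha/(2(\sigma^2-2\alpha/k))$. The dimension does not appear (Theorem 3.2).
- **An honest majority removes the field overhead.** We share $N$ bits additively over $\mathbb F_q$ among $2t+1$ servers, using $O(N)$ bits plus a polylogarithmic term. Privacy against $t$ servers is perfect, and the error probability can be made negligible. With $2t$ servers, about $N\log q$ bits are necessary (Theorem 4.1 and Proposition 4.2).
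- **Together these give optimal upload with $3t+1$ servers**, for $\tilde O(\sqrt D)\le n/\sigma^2\le D$ (Theorem 3.4).

In that range, the costs compare as follows.

| Protocol | Servers | Corrupt | Assumption | Upload per client |
|---|---|---|---|---|
| Prio | 2 | 1 | none | $O(D)$ field elements |
| PREAMBLE | 2 | 1 | PRG | $\Theta(n/\sigma^2)$ field elements, plus DPF keys |
| Theorem 3.4(a) | $2t+1$ | $t$ | none | $O(n/\sigma^2)$ field elements |
| Theorem 3.4(b) | $3t+1$ | $t$ | none | $O(n/\sigma^2)$ bits |
| Lower bound | any | 0 | any | $\Omega(n/\sigma^2)$ bits |

Our protocols need at least three servers, so they do not replace PREAMBLE where only two are available.

### Overview of Techniques

With an honest majority, servers can multiply two shared values locally. A client can therefore share an outer product $ab^\top$ by sharing only $a$ and $b$.

Block-sparse vectors use this ability poorly. Selecting $k$ out of $\Delta$ blocks by indicator vectors costs $\Delta+kD/\Delta$ field elements. The privacy analysis of [AFKRT25] requires $k\gtrsim\sqrt\Delta/\sigma$, and then this cost is at least about $(D/\sigma)^{2/3}$.

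We use dense factors instead. The client arranges its vector as a matrix $V$, and combines the left and right singular vectors using the same secret signs. The resulting $ab^\top$ has mean $V$. Its norm is much larger than that of $V$, but privacy depends on inner products between independent samples, and these have constant size.

To remove the field overhead, we round the long factor to signs and share them using small integers. Such shares cannot be both perfectly private and always correct, since their expected sum cannot depend on the secret. We keep privacy perfect and allow occasional errors. The client knows the errors, and they form a block-sparse vector. It corrects them with a second, cheaper sharing, corrects the errors of that sharing with a third, and continues. The costs per coordinate form a convergent series.

> **Aggregate (informal).**
> 1. The client arranges $v$ as a matrix and samples $k$ outer products whose average is unbiased.
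> 2. It rounds the short factors to integers and the long factors to signs, and shares them.
> 3. Each server multiplies its shares locally and adds the result to its accumulator.
> 4. The servers open the total with Gaussian noise.

### Organization

Section 2 fixes the model. Section 3 gives the sampling scheme and the protocols, and Section 4 outlines the constant-rate sharing. Section 5 lists open questions. The appendices contain the remaining proofs.

### 1.1 Additional Related Work

Chen et al. [CSOK23] combine compression with privacy amplification to obtain $\tilde O(n\varepsilon^2)$ bits with a trusted server or a shuffler. Secure summation of the messages themselves is polynomially more expensive [CCKS22]. General secure computation can emulate a trusted server, but it needs joint work on every report or public-key assumptions.

Prio+ [AGJOP22] accepts short Boolean shares and converts them by interaction between the servers. TAPAS [KP26] makes the traffic between two servers independent of $D$ under lattice assumptions, while the upload remains linear in $D$. Boyle et al. [BGIK22] construct information-theoretic DPFs for three and four servers, one of them corrupt. Their key size is subpolynomial but grows with the domain, so it does not give constant cost per non-zero entry.

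Several of our tools are borrowed. Unbiased rank-one estimates from random signs appear in [OTC15], and low-rank versions based on the singular value decomposition appear in [BGMMS19]. Secret projections were used for privacy in [BBDS12]. Our moment calculation follows the approach used for spiked random matrices, as in [PWBM18].

On the sharing side, we use local multiplication [BGW88], replicated shares [ISN87] and sharing over the integers [DT06]. Lifting shares to a larger modulus with rare failures is used in [BKS19]. Our correction of marginals is in the spirit of [AGM03], and the hierarchy of repairs resembles fault-tolerant computation [Gács86]. We are not aware of an earlier version of Theorem 3.4 or Theorem 4.1.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\log$ for the binary logarithm. Hidden constants may depend on $t$.

**Model.** Client $j$ holds $v_j\in\mathbb R^D$ with $\|v_j\|\le1$ and sends one message to each server. Each server, on its own, maps the message to a vector in $\mathbb F_q^D$ and adds it to an accumulator. At the end, the servers open only the sum of the accumulators plus a secret noise vector $Z$.

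As in [AFKRT25], we take this last step as given. It happens once per batch and needs no computational assumption under an honest majority [BGW88]. Alternatively, $t+1$ servers can each add their own copy of $Z$ to the secure sum, which multiplies the noise variance by $t+1$. We assume exact real arithmetic.

**Definition 2.1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$, and likewise with their roles exchanged. A protocol is *$(\varepsilon,\delta)$-private against $t$ servers* if the following holds for every client $j$, every $t$ servers, and all fixed inputs and coins of the other clients. The messages to those servers, together with the opened vector, are $(\varepsilon,\delta)$-indistinguishable when $v_j$ is replaced by $0$.

**Definition 2.2.** A *$t$-private additive sharing* of $\{0,1\}^N$ over $\mathbb F_q$ with error $\theta$ maps $x$ to random messages $m_s$, one for each server $s$. There are fixed maps $\mathrm{Eval}_s$ such that $\sum_s\mathrm{Eval}_s(m_s)=x$ with probability at least $1-\theta$. The joint law of any $t$ messages does not depend on $x$. The *length* is the total number of bits in the messages.

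**Local multiplication.** Number $2t+1$ servers $0,\dots,2t$. Put $G=(2t)!$ and $\lambda_s=(-1)^s\binom{2t}{s}$. If $f,f'$ have degree at most $t$ and their coefficients of $X^t$ are $a,b$, then the $2t$-th finite difference gives
$$\sum_{s=0}^{2t}\lambda_s f(s)f'(s)=G\,ab. \tag{1}$$
For a prime $q>2t$, a *Shamir sharing* of $a$ gives $f(s)$ to server $s$, where the lower coefficients of $f$ are uniform in $\mathbb F_q$. Any $t$ shares are uniform. By (1), Shamir shares of two values yield additive shares of their product.

**Rényi divergence.** Let $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_{P'}(dP/dP')^\alpha$. If the divergence is at most $\rho$ in both directions, then the distributions are $(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-indistinguishable [Mir17]. We also use the following result.

**Theorem 2.3** ([Che23, Theorem 1]). Let $g$ be a standard Gaussian vector, and let $\phi$ be convex with $\mathbb Ee^{s\phi(g)}<\infty$ for all $s>0$. Then $s\mapsto s^{-1}\ln\mathbb Ee^{s\phi(g)}$, extended continuously at $0$, is convex on $\mathbb R$.

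## 3 Private aggregation via low-rank matrices

The client pads its vector with zeros and arranges it as a $Q\times B$ matrix $V$, where $Q\le B$.

> **SampledMatrix.** Input: $V$ with $\|V\|\le1$. Parameter: rank $k$.
> 1. Compute a singular value decomposition $V=U\Sigma W^\top$, where $\Sigma$ is $Q\times Q$.
> 2. For $l=1,\dots,k$, draw $z_l\in\{\pm1\}^Q$ uniformly and independently. Set $a_l=U\Sigma^{1/2}z_l$ and $b_l=W\Sigma^{1/2}z_l$.
> 3. Output $w=\frac1k\sum_l a_lb_l^\top$.

**Theorem 3.1 (Utility).** We have $\mathbb Ew=V$ and $\mathbb E\|w-V\|^2\le Q/k$.

*Proof.* Since $\mathbb Ez_lz_l^\top=I$, each term has mean $V$. Also $\|a_l\|^2=\|b_l\|^2=\operatorname{tr}\Sigma\le\sqrt Q$. Thus $w$ averages $k$ independent terms of squared norm at most $Q$. ∎

When $QB=D$, the sampling error of $n$ clients is at most $n/(kB)$ per coordinate. This is also PREAMBLE's bound for $kB$ transmitted coordinates.

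**Theorem 3.2 (Privacy).** Let $P_0=\mathcal N(0,\sigma^2I)$, and let $P$ be the law of $w+\mathcal N(0,\sigma^2I)$. For every integer $\alpha\ge2$ with $\sigma^2>2\alpha/k$,
$$D_\alpha(P_0\|P)\le D_\alpha(P\|P_0)\le\frac{\alpha}{2(\sigma^2-2\alpha/k)}.$$

The proof is in Appendix A. The Gaussian mechanism has divergence $\alpha/(2\sigma^2)$, and the order that matters for $(\varepsilon,\delta)$-privacy is about $\varepsilon\sigma^2$. Sampling therefore raises the required noise variance by a fraction of about $2\varepsilon/k$.

**Rounding.** From now on, let $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,\frac12]$, and put
$$\sigma_0^2=\frac{2\ln(6/\delta)}{\varepsilon^2},\qquad \sigma^2=\Big(1+\frac\eta2\Big)\sigma_0^2,\qquad \ell=\ln\frac{100nD}{\varepsilon\eta\delta}.$$
Here $\sigma_0^2$ is the textbook Gaussian calibration, with $6$ in place of $1.25$. Appendix B proves the following discrete version of the two theorems.

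**Lemma 3.3.** There are absolute constants $C_1,C_2\ge1$ with the following property. Let $k=\lceil C_1/\eta\rceil$ and $B\ge C_2Q\ell/\eta^2$. There exist an integer $B\times2B$ matrix $F$, a step $\mu\le\eta/100$ with $1/\mu=O(kB^2)$, and a randomized map from $V$ to vectors $u_l\in\mathbb Z^Q$ and $x_l\in\{\pm1\}^{2B}$, for $l\le k$, such that
$$w=\mu\sum_{l=1}^k u_l(Fx_l)^\top$$
satisfies the following whenever $\|V\|\le1$.

1. $\mathbb Ew=V$ and $\mathbb E\|w-V\|^2\le\eta Q/4$. If $V=0$, then $w=0$.
2. $w+\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ are $(\varepsilon,0.6\delta)$-indistinguishable.

**Theorem 3.4 (Aggregation).** Fix $t\ge1$, assume $n\le D\sigma_0^2$, and let
$$m=\frac{n}{\eta\sigma_0^2}+\frac{\ell\sqrt D}{\eta^3}.$$
In the model of Section 2 there are two protocols that are $(\varepsilon,\delta)$-private against $t$ servers and whose output $\hat S$ satisfies, for all inputs,
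$$\mathbb E\Big\|\hat S-\sum_jv_j\Big\|^2\le(1+\eta)\sigma_0^2D.$$

- **(a)** The first uses $2t+1$ servers. Each client uploads $O(m)$ field elements of $O(\ell)$ bits.
- **(b)** The second uses $3t+1$ servers. Each client uploads $O(m+\ell^8/\eta)$ bits.

*Proof.* **Parameters.** Set
$$Q=\lfloor\min\{\sqrt D,\ D\sigma_0^2/n\}\rfloor,\qquad B=\lceil\max\{D/Q,\ C_2Q\ell/\eta^2\}\rceil.$$
Then $Q\ge1$, and both $kB$ and $kQ\ell$ are $O(m)$. Let $q$ be the least prime above both $2t$ and $600n/(\eta\mu)$, so that $\log q=O(\ell)$.

Client $j$ samples $w_j$ by Lemma 3.3. The servers obtain additive shares of $w_j/\mu$ as described below, and discard the padded coordinates. The noise $Z$ is $\mathcal N(0,\sigma^2I)/\mu$ rounded to the nearest integer vector. The output $\hat S$ is $\mu$ times the centered representative of the opened vector.

**Protocol (a).** The client Shamir-shares every entry of $u_l$ and $Fx_l$. The servers apply (1) and divide by $G$. This is exact and uses $O(k(Q+B))$ field elements.

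**Protocol (b).** For each $l$, the client splits $u_l=\sum_Tu_{l,T}$ uniformly at random over $\mathbb F_q$, where $T$ ranges over the sets of $t$ servers. It sends $u_{l,T}$ to the $2t+1$ servers outside $T$. It also shares $(x_l+\mathbf1)/2$ among those servers, using an independent run of Theorem 4.1.

By local affine operations, those servers obtain additive shares of $u_{l,T}(Fx_l)^\top$. Summing over $T$ and $l$ gives shares of $w_j/\mu$.

Take $\kappa=O(\ell)$ in Theorem 4.1 large enough that the probability of any run failing, over all clients, is at most
$$\theta=\min\Big\{\frac\delta{10},\ \frac{\eta}{100(q\mu)^2}\Big\}.$$
The upload is $O(k(Q\ell+B+\ell^8))$ bits.

**Privacy.** In both protocols, the messages to any $t$ servers have a law independent of $(u_l,x_l)_l$. In (b), this holds because a coalition $T$ misses $u_{l,T}$ and sees at most $t$ messages from each run.

Consider an ideal execution with the same messages, in which client $j$ contributes exactly $w_j/\mu$. The coalition's view is a fixed randomized function of $w_j+\mathcal N(0,\sigma^2I)$. Indeed, divide by $\mu$, round, discard the padding, add the other contributions, reduce modulo $q$, and attach independently sampled messages.

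On either input, the real and ideal views are within total variation $\theta$. The real views are therefore $(\varepsilon,\,0.6\delta+(1+e^\varepsilon)\theta)$-indistinguishable, and the second parameter is at most $\delta$.

**Accuracy.** Let $S=\sum_jv_j$ and $Y=\sum_jw_j+\mu Z$, with the padding removed. The errors are independent and have mean zero. Each coordinate of $\mu Z$ has second moment at most $(\sigma+\mu/2)^2$. Since $nQ\le D\sigma_0^2$,
$$\mathbb E\|Y-S\|^2\le\Big[\frac\eta4+\Big(1+\frac\eta{200}\Big)^2\Big(1+\frac\eta2\Big)\Big]\sigma_0^2D.$$

Put $A=q\mu/2\ge300n/\eta$, and suppose that no sharing fails. Reduction modulo $q$ changes coordinate $i$ only if $|Y_i|\ge A$. In that case,
$$|\hat S_i-S_i|\le A+n\le(1+\eta/100)(A-n)\le(1+\eta/100)|Y_i-S_i|.$$
Failures add at most $\theta(q\mu)^2D\le\eta D/100$ to the expected squared error. These bounds total at most $(1+\eta)\sigma_0^2D$. ∎

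**Optimality.** The following bound is known [BGMNW16, CSOK23]. We prove it in our normalization.

**Proposition 3.5.** Suppose that each client sends $r$ bits in a single round, and that the expected squared error is at most $s^2D$ on all inputs. If $n\le Ds^2\le n^2/40$, then $r\ge n/(80s^2)$, even without privacy.

*Proof.* Put $\beta^2=40Ds^2/n^2\le1$, and draw $\xi\in\{\pm1\}^D$ uniformly. Given $\xi$, let $X_j\in\{\pm1\}^D$ have independent coordinates with mean $\beta\xi$, independently over $j$. Set $v_j=X_j/\sqrt D$. Then
$$\mathbb E\|\sqrt D\hat S/n-\beta\xi\|^2\le2D^2s^2/n^2+2D/n\le\beta^2D/10.$$
So the signs of $\hat S$ differ from $\xi$ in at most $D/10$ places on average. By Fano's inequality, the uploads $M_1,\dots,M_n$ carry at least $D/2$ bits of information about $\xi$.

The strong data processing inequality for the binary cube [AG76] gives $I(\xi;M_j)\le\beta^2I(X_j;M_j)\le\beta^2r$. The uploads are independent given $\xi$, so $n\beta^2r\ge D/2$. Public randomness is handled by conditioning on it. ∎

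Consequently, for fixed $\eta$ and $\ell\sqrt D+\ell^8\le n/\sigma_0^2\le D$, the optimal upload with $3t+1$ servers is $\Theta(n/\sigma_0^2)$ bits.

**Server computation.** In protocol (a), an accumulator is the product of a $Q\times nk$ matrix and an $nk\times B$ matrix. In the range just stated, $QB=O(D)$ and $Q\le n$. Splitting into $Q\times Q$ blocks and multiplying them with exponent $2.38$ takes $O(D/Q^{0.62})$ field operations per client, amortized over the batch. PREAMBLE uses $\Theta(D)$.

## 4 Constant-Rate Sharing: Main Ideas

**Theorem 4.1.** Fix $t\ge1$. For every prime $q>2t$ and all integers $N,\kappa\ge1$, there is a $t$-private additive sharing of $\{0,1\}^N$ over $\mathbb F_q$ among $2t+1$ servers, with error $2^{-\kappa}$ and length
$$O\big(N+((\kappa+\log N)\log q)^4\big).$$

The basic step shares one bit with an integer polynomial whose coefficients are small. Any $t$ of its values are nearly independent of the bit. We make them exactly independent by mixing in a small amount of invalid shares. The step then has perfect privacy, failure probability $\rho$ and length $O(\log(1/\rho))$.

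We next group the coordinates into nested blocks of lengths $3,9,81,\dots$. A block of length $L^2$ is an $L\times L$ matrix whose rows are blocks of the previous level. Usually at most three rows still contain errors. The client corrects them by sharing three outer products, at a cost of $O(L\log^2L)$ bits.

The cost per coordinate is $O(\log^2L/L)$, which is summable over the levels. Once $L$ is large compared with $\log q$, a final correction can afford full field elements. Appendix C gives the details.

A standard shift argument shows that the number of servers cannot be reduced.

**Proposition 4.2.** With at most $2t$ servers, every $t$-private additive sharing of $\{0,1\}^N$ over a prime field $\mathbb F_q$ with error $\theta\le1/(4q)$ has length at least $N\log q-1$.

*Proof.* Split the servers into two sets of size at most $t$, with total outputs $Y$ and $Y'$. Their individual laws do not depend on $x$. Correctness gives $\mathrm{TV}(Y,x-Y')\le\theta$ for every $x$. Comparing with $x=0$ gives $\mathrm{TV}(Y,Y+x)\le2\theta$.

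Every $u\in\mathbb F_q^N$ is a sum of fewer than $q$ bit vectors, so $\mathrm{TV}(Y,Y+u)\le1/2$. Averaging over $u$ shows that $Y$ is within $1/2$ of uniform. It therefore takes at least $q^N/2$ values. ∎

## 5 Conclusions

For $\tilde O(\sqrt D)\le n/\sigma^2\le D$, four semi-honest servers, any one of them corrupt, can aggregate privately with the same order of upload as a single trusted server. Three servers match PREAMBLE's number of field elements up to a constant, without computational assumptions. The constant in Theorem 4.1 is large, so the bit bound is an asymptotic result, and we have not implemented either protocol.

We do not know whether $2t+1$ servers can reach $O(n/\sigma^2)$ bits. We also do not know whether two non-interacting servers can do so using only a PRG. Validity proofs against malicious clients that preserve the constant rate are another open problem.

## References

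- **[AFKRT25]** H. Asi, V. Feldman, H. Keller, G. N. Rothblum, K. Talwar. PREAMBLE: Private and efficient aggregation via block sparse vectors. arXiv:2503.11897.
- **[AG76]** R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- **[AGJOP22]** S. Addanki, K. Garbe, E. Jaffe, R. Ostrovsky, A. Polychroniadou. Prio+: Privacy preserving aggregate statistics via Boolean shares. SCN 2022.
- **[AGM03]** N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, 2003.
- **[BBDS12]** J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- **[BGIK22]** E. Boyle, N. Gilboa, Y. Ishai, V. Kolobov. Information-theoretic distributed point functions. ITC 2022.
- **[BGMMS19]** F. Benzing, M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML 2019.
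- **[BGMNW16]** M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
- **[BGW88]** M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
- **[BKS19]** E. Boyle, L. Kohl, P. Scholl. Homomorphic secret sharing from lattices without FHE. Eurocrypt 2019.
- **[CB17]** H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI 2017.
- **[CCKS22]** W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022.
- **[Che23]** W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
- **[CSOK23]** W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. NeurIPS 2023.
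- **[DT06]** I. Damgård, R. Thorbek. Linear integer secret sharing and distributed exponentiation. PKC 2006.
- **[Gács86]** P. Gács. Reliable computation with cellular automata. *J. Comput. Syst. Sci.*, 1986.
- **[HKZ12]** D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- **[ISN87]** M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Globecom 1987.
- **[KP26]** H. Karthikeyan, A. Polychroniadou. TAPAS: Efficient two-server asymmetric private aggregation beyond Prio(+). arXiv:2603.19949.
- **[LV10]** Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.
- **[Mir17]** I. Mironov. Rényi differential privacy. CSF 2017.
- **[OTC15]** Y. Ollivier, C. Tallec, G. Charpiat. Training recurrent networks online without backtracking. arXiv:1507.07680.
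- **[PWBM18]** A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

## A Proof of Theorem 3.2

Call a random vector $y$ *$\Gamma$-subgaussian* if $\mathbb Ee^{\langle c,y\rangle}\le e^{c^\top\Gamma c/2}$ for all $c$. The first lemma is the Gaussian comparison used in [HKZ12].

**Lemma A.1.** If $y$ is $\Gamma$-subgaussian, $M\succeq0$ and $\operatorname{tr}(M\Gamma)<1/2$, then
$$\mathbb Ee^{y^\top My}\le(1-2\operatorname{tr}(M\Gamma))^{-1/2}.$$

*Proof.* For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{y^\top My}=\mathbb Ee^{\sqrt2\langle M^{1/2}g,\,y\rangle}\le\mathbb Ee^{g^\top M^{1/2}\Gamma M^{1/2}g}=\det(I-2M^{1/2}\Gamma M^{1/2})^{-1/2}.$$
Now use $\prod_i(1-c_i)\ge1-\sum_ic_i$ for $c_i\in[0,1]$. ∎

We prove the privacy bound in a form that also covers rounding.

**Lemma A.2.** Let $(a,b)$ be a finitely supported random pair, where $a$ is $\Gamma_1$-subgaussian and $b$ is $\Gamma_2$-subgaussian. Suppose that the event
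$$\mathcal E=\{a^\top\Gamma_1a\le L\ \text{ and }\ b^\top\Gamma_2b\le L\}$$
has probability at least $1-\delta_0$, where $\delta_0\le1/2$. Let $w$ average $k$ independent copies of $ab^\top$, and let $P$ be the law of $w+\mathcal N(0,\sigma^2I)$. Define $P'$ in the same way, with each copy conditioned on $\mathcal E$. Then $\mathrm{TV}(P,P')\le k\delta_0$. For every integer $\alpha\ge2$ with $\sigma^2>2\alpha L/k$,
$$D_\alpha(P_0\|P')\le D_\alpha(P'\|P_0)\le\frac{\alpha L}{2(\sigma^2-2\alpha L/k)}+2k\delta_0.$$

*Proof.* The total variation bound is a union bound. In the rest of the proof, all copies are conditioned on $\mathcal E$.

The likelihood ratio is
$$R(y)=\frac{dP'}{dP_0}(y)=\mathbb E_w\exp\Big(\frac{\langle w,y\rangle}{\sigma^2}-\frac{\|w\|^2}{2\sigma^2}\Big).$$
Expand $R^\alpha$ using independent copies $w_i=\frac1k\sum_la_{il}b_{il}^\top$, for $i\le\alpha$, and integrate over $y$. This gives
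$$\mathbb E_{P_0}R^\alpha=\mathbb E\exp\Big(\sigma^{-2}\sum_{i<j}\langle w_i,w_j\rangle\Big).$$

Define
$$X_a=\frac1{k^2\sigma^2}\sum_{i<j}\sum_{l,l'}\langle a_{il},a_{jl'}\rangle^2,$$
and define $X_b$ likewise. Since
$$\langle ab^\top,a'b'^\top\rangle=\langle a,a'\rangle\langle b,b'\rangle\le\tfrac12\big(\langle a,a'\rangle^2+\langle b,b'\rangle^2\big),$$
the Cauchy–Schwarz inequality gives $\mathbb E_{P_0}R^\alpha\le(\mathbb Ee^{X_a}\,\mathbb Ee^{X_b})^{1/2}$.

Fix the copies with indices below $j$. The terms of $X_a$ with larger index $j$ sum to $\sum_{l'}a_{jl'}^\top Ma_{jl'}$, where
$$M=\frac1{k^2\sigma^2}\sum_{i<j}\sum_la_{il}a_{il}^\top,\qquad\operatorname{tr}(M\Gamma_1)\le\frac{(j-1)L}{k\sigma^2}.$$
The $k$ vectors $a_{jl'}$ are independent. Conditioning on $\mathcal E$ increases the expectation of a non-negative function by a factor of at most $(1-\delta_0)^{-1}\le e^{2\delta_0}$.

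Apply Lemma A.1 successively for $j=\alpha,\alpha-1,\dots,2$. Using $-\ln(1-c)\le c/(1-c)$, we obtain
$$\ln\mathbb Ee^{X_a}\le2k\delta_0(\alpha-1)-\frac k2\sum_{j=1}^{\alpha-1}\ln\Big(1-\frac{2jL}{k\sigma^2}\Big)\le2k\delta_0(\alpha-1)+\frac{\alpha(\alpha-1)L}{2(\sigma^2-2\alpha L/k)}.$$
The same holds for $X_b$. This proves the bound on $D_\alpha(P'\|P_0)$.

Finally, $\ln R$ is convex and Lipschitz. By Theorem 2.3, $\Psi(s)=s^{-1}\ln\mathbb E_{P_0}R^s$ is convex. We have
$$\Psi(1-\alpha)=-D_\alpha(P_0\|P'),\qquad\Psi(1)=0,\qquad\Psi(\alpha)=\tfrac{\alpha-1}{\alpha}D_\alpha(P'\|P_0).$$
Comparing the slopes on $[1-\alpha,1]$ and $[1,\alpha]$ gives the remaining inequality. ∎

*Proof of Theorem 3.2.* A uniform sign vector $z$ is $I$-subgaussian. Thus $a=U\Sigma^{1/2}z$ is $U\Sigma U^\top$-subgaussian. Moreover,
$$a^\top U\Sigma U^\top a=z^\top\Sigma^2z=\|V\|^2\le1$$
for every $z$. The same holds for $b$, with $W$ in place of $U$. Apply Lemma A.2 with $L=1$ and $\delta_0=0$. ∎

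## B Rounding the factors

We prove Lemma 3.3.

**A frame with rational entries.** Kashin's theorem (see [LV10]) gives an absolute constant $K_0\ge1$ with the following property. For every $B$, some $B\times2B$ matrix $\Phi_0$ with orthonormal rows satisfies $\|\Phi_0^\top y\|_1\ge\sqrt B\|y\|/K_0$ for all $y$.

Round its entries to multiples of $1/\lceil2K_0B\rceil$. The change has operator norm at most $1/(2\sqrt2K_0)$, so it changes $\|\Phi_0^\top y\|_1$ by at most $\sqrt B\|y\|/(2K_0)$. Halve the rounded matrix and call the result $\Phi$.

With $K=4K_0$ and $H=2\lceil2K_0B\rceil$, the matrix $F=H\Phi$ is integral, and
$$\|\Phi\|_{\rm op}\le1,\qquad\|\Phi^\top y\|_1\ge\sqrt B\|y\|/K.$$
The function $y\mapsto\|\Phi^\top y\|_1$ is the support function of $\Phi[-1,1]^{2B}$. That set therefore contains the ball of radius $\sqrt B/K$.

**The sampler.** Take $C_1=16K^4$, and set
$$h=\frac{KQ^{1/4}}{\sqrt B},\qquad\gamma=h^2\sqrt Q=\frac{K^2Q}{B},\qquad\mu=\frac{h^2}{kH},\qquad\delta_0=\frac{\varepsilon\eta\delta}{50k}.$$
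We have $\gamma\le K^2\eta^2/(C_2\ell)$ and $\ln(1/\delta_0)=O(\ell)$. So a sufficiently large $C_2$ ensures
$$2K^2\gamma\le\eta/10,\qquad2\sqrt2\,e^{-\eta^2/(1600\gamma)}\le\delta_0. \tag{2}$$
In particular $h^2\le\gamma\le1$, and the stated bounds on $\mu$ follow.

Process each pair $(a,b)$ from SampledMatrix as follows, with all roundings independent.

- Round each coordinate of $a/h$ to a neighboring integer without bias, obtaining $u$. Put $\tilde a=hu$.
- Since $\|b\|\le Q^{1/4}$, we can write $b=h\Phi c$ with $c\in[-1,1]^{2B}$. Draw independent signs $x_i$ with means $c_i$. Put $\tilde b=h\Phi x$.

The matrix $w$ in the lemma is the average of the $k$ products $\tilde a\tilde b^\top$.

**Utility.** Conditional independence gives $\mathbb E\tilde a\tilde b^\top=\mathbb Eab^\top=V$. If $V=0$, then $u=0$. Also $\|\tilde a\|\le Q^{1/4}(1+\sqrt\gamma)$ and $\|\tilde b\|^2\le2Bh^2$. Both squared norms are therefore at most $2K^2\sqrt Q$, and
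$$\mathbb E\|w-V\|^2\le4K^4Q/k\le\eta Q/4.$$

**Privacy.** Given $z$, the rounding error $\zeta=\tilde a-a$ is $h^2I$-subgaussian by Hoeffding's lemma. Hence $\tilde a$ is $\Gamma_1$-subgaussian for $\Gamma_1=U\Sigma U^\top+h^2I$. Since $\|\Sigma^{1/2}U^\top a\|=\|V\|\le1$,
$$\tilde a^\top\Gamma_1\tilde a\le\big(1+\|\Sigma^{1/2}U^\top\zeta\|\big)^2+2K^2\gamma.$$

Apply Lemma A.1 to $\zeta$ with $M=U\Sigma U^\top/(4\gamma)$, for which $\operatorname{tr}(h^2M)\le1/4$. Markov's inequality gives
$$\Pr\big[\|\Sigma^{1/2}U^\top\zeta\|>\eta/20\big]\le\sqrt2\,e^{-\eta^2/(1600\gamma)}.$$
Because $\|\Phi\|_{\rm op}\le1$, the same argument applies to $\tilde b$, with $W$ in place of $U$. By (2), the pair $(\tilde a,\tilde b)$ satisfies Lemma A.2 with $L=1+\eta/4$.

Choose $\alpha=1+\lceil2\ln(2/\delta)/\varepsilon\rceil$. Then $\alpha\le\varepsilon\sigma_0^2$ and $2\alpha L/k\le\eta\sigma_0^2/8$. Both divergences between $P'$ and $P_0$ are at most
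$$\frac\varepsilon2\cdot\frac{1+\eta/4}{1+3\eta/8}+2k\delta_0\le\frac\varepsilon2-\frac{\varepsilon\eta}{22}+\frac{\varepsilon\eta}{50}\le\frac\varepsilon2.$$
Thus $P'$ and $P_0$ are $(\varepsilon,\delta/2)$-indistinguishable. Passing from $P'$ to $P$ adds at most $e^\varepsilon k\delta_0<\delta/10$ to the second parameter. ∎

## C Constant-Rate Sharing: Construction Details

Let $p=2t+1$. Call $y\in\mathbb Z^p$ *valid for $a$* if $y=(f(0),\dots,f(2t))$ for an integer polynomial $f$ of degree at most $t$ whose coefficient of $X^t$ is $a$.

**Lemma C.1 (Sharing one bit).** For every $\rho\in(0,\frac12]$ there are distributions $\pi_0,\pi_1$ on $\{0,\dots,M\}^p$, with $M=O(1/\rho)$, that have the same marginal on every set of $t$ coordinates. A sample from $\pi_a$ is valid for $a$ with probability at least $1-\rho$.

*Proof.* Put $A=\lceil3^pp^t/\rho\rceil$. Let $f_0$ have degree below $t$, with independent coefficients uniform in $\{0,\dots,A-1\}$. Let $P_a$ be the law of the values of $aX^t+f_0$ at $0,\dots,2t$.

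For a set $S$ of $t$ servers, the polynomial $X^t-\prod_{s\in S}(X-s)$ has degree below $t$ and agrees with $X^t$ on $S$. Its coefficients are integers whose absolute values sum to at most $p^t$. Adding it to $f_0$ changes the law of $f_0$ by at most $p^t/A$ in total variation. Hence every marginal of $P_1-P_0$ on at most $t$ coordinates has $\ell_1$ norm at most $2p^t/A$.

Let $E_s$ push a signed measure forward under the map that sets coordinate $s$ to zero. These operators commute and do not increase the $\ell_1$ norm. Write
$$P_1-P_0=\sum_S\nu_S,\qquad\nu_S=\prod_{s\in S}(I-E_s)\prod_{s\notin S}E_s\,(P_1-P_0),$$
and put $\nu=\sum_{|S|\le t}\nu_S$. For $|S|\le t$ we have $\|\nu_S\|_1\le2^{|S|}\cdot2p^t/A$. Summing gives $\|\nu\|_1\le2\rho$.

If $|S|>t\ge|T|$, some $s\in S$ lies outside $T$. The factor $I-E_s$ then makes the $T$-marginal of $\nu_S$ vanish. So $P_1-P_0-\nu$ has zero marginal on every such $T$. In particular, $\nu$ has total mass zero, and its positive and negative parts $\nu^+,\nu^-$ have the same mass $c\le\rho$.

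Define
$$\pi_0=\frac{P_0+\nu^+}{1+c},\qquad\pi_1=\frac{P_1+\nu^-}{1+c}.$$
Their difference is $(P_1-P_0-\nu)/(1+c)$, so the required marginals agree. Each $\pi_a$ draws from $P_a$ with probability at least $1-\rho$. Every coordinate in either support is zero or a value of some $aX^t+f_0$, and so lies between $0$ and $(t+1)Ap^t$. ∎

To share an integer of absolute value below $2^{d-1}$, write it in $d$-bit two's complement and share each bit independently. Each server takes the corresponding linear combination of its shares. The result has magnitude at most $2^dM$. It is valid for the integer whenever all $d$ sharings are valid.

*Proof of Theorem 4.1.* Let $N_0=3$ and $N_j=N_{j-1}^2$. Put $r=\kappa+\lceil\log N\rceil$, and let $J\ge1$ be least with $N_J\ge r\log q$. Pad $x$ with zeros so that its length is a multiple of $N_{J+1}=O((r\log q)^4)$.

Partition the coordinates into consecutive *level-$j$ blocks* of length $N_j$. For $j\ge1$, view such a block as a square matrix whose rows are level-$(j-1)$ blocks.

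**Construction.** Server $s$ computes integer vectors $y_s^{(j)}$, starting from $y_s^{(0)}=0$. The client knows all the shares, so it can compute the residual
$$e^{(j)}=G^jx-\sum_sy_s^{(j)}.$$
We define below public integers $d_j$ such that $\|e^{(j-1)}\|_\infty<2^{d_j-1}$ always holds. For $j=1,\dots,J$, do the following in every level-$j$ block, with fresh randomness.

1. If $e^{(j-1)}$ has at most three non-zero rows, write it as $\sum_{i=1}^3a_ib_i^\top$. Here $a_i$ indicates a row and $b_i$ is its content, and unused terms are zero. Otherwise set all $a_i,b_i$ to zero.
2. Share the bits of $a_i$ and the $d_j$-bit entries of $b_i$. This takes $c_j=3N_{j-1}(1+d_j)$ calls to Lemma C.1. Use $\rho_j=1/(2c_jN_j^2)$, and let $M_j$ be the resulting bound on a share.
3. From its shares $a_i^{[s]},b_i^{[s]}$, server $s$ sets
$$y_s^{(j)}=G\,y_s^{(j-1)}+\lambda_s\sum_ia_i^{[s]}(b_i^{[s]})^\top.$$

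At level $J+1$, do the same modulo $q$, with $r$ terms in place of three and with Shamir shares of the entries. Server $s$ outputs $G^{-(J+1)}y_s^{(J+1)}$ over $\mathbb F_q$, without the padding.

**Length.** Start with $d_1=2$. Since $\sum_s|\lambda_s|=4^t$, every execution satisfies
$$\|e^{(j)}\|_\infty\le G\,2^{d_j}+3\cdot4^t\,2^{d_j}M_j^2.$$
We can therefore take $d_{j+1}=d_j+\lceil2\log M_j\rceil+O(1)$. As $\log M_j=O(2^j+\log d_j)$, induction gives $d_j=O(2^j)$ and $\log M_j=O(2^j)$.

Level $j\le J$ costs
$$O\Big(\frac{c_j\log M_j}{N_j}\Big)=O\Big(\frac{4^j}{3^{2^{j-1}}}\Big)$$
bits per coordinate, and these terms sum to $O(1)$. The last level costs $O(r\log q/N_J)=O(1)$ bits per coordinate. Including the padding gives the stated length.

**Correctness.** Call a level-$j$ block *bad* if $e^{(j)}$ is non-zero on it. Suppose that at most three of its rows are bad and that all its calls are valid. By (1), the terms added in step 3 sum over the servers to $Ge^{(j-1)}$. The block is then not bad.

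We claim that, for $1\le j\le J$, each level-$j$ block is bad with probability at most $N_j^{-2}$. An invalid call occurs with probability at most $c_j\rho_j=N_j^{-2}/2$. For $j=1$ there are only three rows, so the claim follows.

For $j\ge2$, different rows use disjoint randomness and are bad independently. By induction, four or more are bad with probability at most
$$\binom{N_{j-1}}4N_{j-1}^{-8}\le\frac{N_j^{-2}}{24}.$$
This proves the claim.

The sharings at the last level are always valid modulo $q$. A block there fails only if more than $r$ of its rows are bad, which has probability at most
$$\binom{N_J}{r+1}N_J^{-2(r+1)}\le2^{-r}.$$
There are at most $N$ such blocks. Except with probability $2^{-\kappa}$, the final residual vanishes modulo $q$ and the outputs sum to $x$.

**Security.** The number and format of the sharings are public. The values being shared depend on $x$ and on earlier randomness. Conditioned on all of these, any $t$ shares from the next sharing have a fixed law, by Lemma C.1 or by the privacy of Shamir sharing. The coalition's whole view is therefore a product of fixed distributions, and it does not depend on $x$. ∎
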